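# How Much Better Than Random? The Approximation Curve of Two-Variable Linear Equations mod p

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random assignment satisfies a fraction $1/p$ of a system of linear equations modulo a prime $p$ with at most two variables per equation. For systems with optimum at least $1/p+\varepsilon$, we give a randomized polynomial time algorithm that beats $1/p$ by an explicit margin. Assuming the Unique Games Conjecture, this margin is optimal up to a universal constant factor for every $p$ and $\varepsilon$. For $1/p\le\varepsilon\le1/\ln p$ it is of order $\varepsilon^2\ln^2(2p\varepsilon)/p$. We obtain the corresponding result for equations of the form $x_j-x_i=s$, where the margin in the same range is of order $\varepsilon\ln(2p\varepsilon)/p$. Under the conjecture, arbitrary coefficients therefore make the problem harder, by a factor of order $p$ when $\varepsilon\le1/p$.

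## 1 Introduction

The first benchmark for an algorithm that tries to satisfy linear equations mod $p$ is the random assignment, which satisfies a fraction $1/p$ of them. With three variables per equation, it is NP-hard to beat this benchmark by any constant, even on almost satisfiable systems [6]. Andersson, Engebretsen and Håstad [1] showed that the two-variable problem, Max 2-Lin mod $p$, is different. They approximated it within $(1-\kappa(p))p$, with $\kappa(p)=10^{-8}$ for equations of the form $x_j-x_i=s$ and $\kappa(p)=\Theta(p^{-13})$ in general. Kindler, Kolla and Trevisan [12] later reached the ratio $O(p/\ln p)$, whose order is optimal under the Unique Games Conjecture (UGC) [10].

A ratio describes only part of the problem. When the optimum is below $1/\ln p$, the random assignment already has ratio $p/\ln p$, so the ratio does not tell us whether anything better can be done. The order of the ratio is also the same for both types of equations. This might suggest that the gap between them in [1] comes only from the analysis.

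In this paper we ask how far above $1/p$ an efficient algorithm can get when the optimum is $1/p+\varepsilon$. Let $X,Y$ be standard Gaussians with correlation $\rho$, define $t$ by $\Pr[X>t]=1/p$, and put
$$\Psi(\rho)=p\Pr[X>t,\ Y>t].$$
For $0<\varepsilon<1-1/p$, define two functions as follows.

| Range | $G_p(\varepsilon)$: general equations | $D_p(\varepsilon)$: equations $x_j-x_i=s$ |
|---|---|---|
| $\varepsilon\le 1/p$ | $\dfrac{\varepsilon}{p^2\ln(2/(p\varepsilon))}$ | $\dfrac{\varepsilon}{p\ln(2/(p\varepsilon))}$ |
| $1/p<\varepsilon\le1/\ln p$ | $\dfrac{\varepsilon^2\ln^2(2p\varepsilon)}{p}$ | $\dfrac{\varepsilon\ln(2p\varepsilon)}{p}$ |
| $\varepsilon>1/\ln p$ | $\Psi(1/p+\varepsilon)$ | $\Psi(1/p+\varepsilon)$ |

We show that expected value $1/p+\Omega(G_p(\varepsilon))$ can always be achieved, and $1/p+\Omega(D_p(\varepsilon))$ for the restricted equations (Theorem 11). Assuming the UGC, both margins are optimal up to a constant factor (Theorem 18). The constants depend on neither $p$ nor $\varepsilon$. A proof of the UGC was announced in a recent preprint [16], but we keep it as an explicit hypothesis.

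These results contain the main theorem of [1] and recover the ratio $O(p/\ln p)$. Under the UGC they also separate the two types of equations. At $\varepsilon=p^{-1/2}$, for instance, the best margins are $\Theta(p^{-3/2}\ln p)$ for the restricted equations and $\Theta(p^{-2}\ln^2p)$ for general ones.

The separation comes from symmetry. If all equations are differences, the semidefinite relaxation has an optimal solution that gives each value of each variable mass $1/p$. With general coefficients, the mass may lie on a small set of values, and a rounding procedure that follows it can do worse than a random assignment. Our algorithm balances roundings that follow the mass against one that keeps the marginals almost uniform. The matching hard instances place the mass on an interval and use the whole affine group of $\mathbf Z_p$.

## 2 Preliminaries

Throughout, $p$ is a prime and the constants in $O$, $\Omega$ and $\Theta$ are universal.

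**Definition 1.** An instance of Max 2-Lin mod $p$ is a set of equations $e$ with nonnegative weights $w_e$ summing to one. An equation is either *unary*, $x_i=s$, or *binary*, $x_j=\pi(x_i)$, where $i\ne j$ and $\pi(a)=ba+s$ with $b\neq0$. In a *difference instance*, every $\pi$ is a translation, that is, $b=1$.

Every linear equation in at most two variables has one of these forms, unless it is always true or always false. We discard the latter equations.

**Definition 2.** The *value* of an assignment is the weight of the equations it satisfies. Its *advantage* is its value minus $1/p$.

We write $K=p\varepsilon$ and $c=1/p+\varepsilon$.

### 2.1 Earlier work

For $p=2$, Charikar and Wirth [4] obtained advantage $\Omega(\varepsilon/\ln(1/\varepsilon))$ by truncating Gaussian projections. Khot and O'Donnell [11] proved this optimal under the UGC, and O'Donnell and Wu [15] found the exact curve for Max Cut. For $p=3$, see [5, 8].

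Håstad [7] extended the truncation method to all binary constraints over any domain. Our Algorithm 1 is a variant of this method. For $\varepsilon\le1/p$, our contribution is the tight joint dependence on $p$ and $\varepsilon$, and especially the matching hardness.

For large optimum, the bound $\Psi$ is due to Khot, Kindler, Mossel and O'Donnell [10], using the invariance principle of Mossel, O'Donnell and Oleszkiewicz [13]. Charikar, Makarychev and Makarychev [3] matched it up to a constant for each fixed $c$. Their guarantee has a factor $c^2$, which we remove in Sec. 4.

Raghavendra [17] showed that, under the UGC, a semidefinite program determines the approximation curve of every constraint satisfaction problem. His theorem does not evaluate the curve.

### 2.2 Our construction

We use a standard relaxation. It has a unit vector $u$ and vectors $u^i_a$, $a\in\mathbf Z_p$, subject to
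$$\sum_a u^i_a=u,\qquad \langle u^i_a,u^i_b\rangle=0\quad(a\ne b),\qquad\langle u^i_a,u^j_b\rangle\ge0 .$$
A unary equation contributes $w_e\|u^i_s\|^2$ to the objective function, and a binary one contributes $w_e\sum_a\langle u^i_a,u^j_{\pi(a)}\rangle$. An assignment gives a solution of the same value, with $u^i_a=u$ if $x_i=a$ and $u^i_a=0$ otherwise.

In Secs. 3 and 4 we assume only that we have a solution of value at least $c$. As is customary, we treat the solution and the Gaussian samples as exact, since numerical errors can be made exponentially small.

Put $\mu^i_a=\|u^i_a\|^2=\langle u,u^i_a\rangle$, so that $\sum_a\mu^i_a=1$. Let $v^i_a=u^i_a/\|u^i_a\|$. If $u^i_a=0$, let $v^i_a$ be a new unit vector orthogonal to all other vectors.

**Definition 3.** A *term* is a binary equation $x_j=\pi(x_i)$ together with a value $a$. For a given term we write $\mu=\mu^i_a$, $\mu'=\mu^j_{\pi(a)}$ and $\rho=\langle v^i_a,v^j_{\pi(a)}\rangle\ge0$.

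A term contributes $w_e\rho\sqrt{\mu\mu'}$ to the objective function. Since $\sum_b\langle u^i_a,u^j_b\rangle=\mu^i_a$ and all summands are nonnegative,
$$\rho\sqrt{\mu\mu'}\le\min(\mu,\mu').\tag{1}$$

Let $r$ be a standard Gaussian vector and $X^i_a=\langle v^i_a,r\rangle$. For fixed $i$, these are independent standard Gaussians. For a bounded function $h$, put $h_1=\mathrm E[Xh(X)]$. The Hermite expansion shows that if $X,X'$ have correlation $\rho\ge0$, then
$$\mathrm E[h(X)h(X')]\ge(\mathrm Eh)^2+h_1^2\rho.\tag{2}$$

We round by perturbing the uniform distribution. For numbers $Z^i_a$ with $\sum_aZ^i_a=0$, let
$$Q(Z)=\sum_{\text{terms}}w_eZ^i_aZ^j_{\pi(a)},\qquad U(Z)=\sum_{\text{unary }e}w_eZ^i_s .$$
If all $Z^i_a\ge-1/p$, we can *sample from $Z$*: independently for each $i$, set $x_i=a$ with probability $1/p+Z^i_a$. The expected advantage is $Q(Z)+U(Z)$.

Given $h$ with $\mathrm Eh=0$ and *amplitudes* $\alpha^i_a\ge0$, we use
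$$Y^i_a=\alpha^i_ah(X^i_a),\qquad Z^i_a=Y^i_a-\frac1p\sum_bY^i_b.\tag{3}$$
The two amplitudes of a term are denoted by $\alpha$ and $\alpha'$.

**Lemma 1.** *If $\sum_a(\alpha^i_a)^2\le B$ for all $i$, then for every binary equation*
$$\mathrm E\sum_aZ^i_aZ^j_{\pi(a)}\ge h_1^2\sum_a\alpha\alpha'\rho-\frac{B\,\mathrm E[h^2]}p .$$

*Proof.* The sum on the left equals $\sum_aY^i_aY^j_{\pi(a)}-\frac1p(\sum_aY^i_a)(\sum_aY^j_a)$. Apply (2) to the first part. By independence, $\mathrm E(\sum_aY^i_a)^2\le B\,\mathrm E[h^2]$, so the Cauchy–Schwarz inequality bounds the second. □

## 3 Our algorithms

This section treats $\varepsilon\le1/\ln p$. We first analyze two choices of $h$ in (3). We then apply them to difference instances and to general instances.

**Algorithm 1.** Let $T=\sqrt{2\ln(4+4/K)}$, $\mu_*=\max_{i,a}\mu^i_a$ and $\eta=1/(2pT\sqrt{\mu_*})$. Form $Z$ with $h(x)=\max(-T,\min(x,T))$ and $\alpha^i_a=\eta\sqrt{\mu^i_a}$. Sample from $Z$ if $U(Z)\ge0$, and from $-Z$ otherwise.

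**Lemma 2.** *For every $\varepsilon>0$, Algorithm 1 has expected advantage at least*
$$\frac{\varepsilon}{16p^2\mu_*\ln(4+4/K)}.$$

*Proof.* Sampling is possible because $|Z^i_a|\le2\eta T\sqrt{\mu_*}=1/p$. Put $z=\eta h(\langle u,r\rangle)$. As $|z|\le1$, the advantage given $r$ is
$$Q(Z)+|U(Z)|\ge Q(Z)+zU(Z).$$

Lemma 1 applies with $B=\eta^2$ and $\mathrm E[h^2]\le1$. Since $\langle u,v^i_s\rangle=\sqrt{\mu^i_s}$, the same argument gives $\mathrm E[zZ^i_s]\ge\eta^2(h_1^2\mu^i_s-1/p)$. Summing over all equations, the expected advantage is at least $\eta^2(h_1^2c-1/p)$.

Integration by parts gives
$$h_1=\Pr[|X|\le T]\ge1-e^{-T^2/2}=1-\frac{\varepsilon}{4c}.$$
Hence $h_1^2c-1/p\ge\varepsilon/2$. □

For the second choice of $h$, assume $K\ge K_0$, where $K_0$ is a sufficiently large constant. Then $p\geq K_0$ as well. Put $V=K^{1/8}$ and $\lambda=\ln V$. Define $t_V$ by $\Pr[X>t_V]=1/V$, and let $g(x)=V\cdot\mathbf 1[x>t_V]$. Since $t_V^2\sim2\ln V$,
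$$\mathrm Eg=1,\qquad\mathrm E[g^2]=V,\qquad g_1^2\ge t_V^2\ge\lambda .$$

**Algorithm 2.** Given amplitudes in $[0,1]$, form $Z$ with $h=(g-1)/(2p)$. For each $i$ such that some $Z^i_a<-1/p$, replace all $Z^i_a$ by zero. Sample from the result.

**Lemma 3.** *If $K\ge K_0$ and $\sum_a(\alpha^i_a)^2\le B$ for all $i$, then Algorithm 2 has expected advantage at least*
$$\frac1{4p^2}\Big(\lambda\sum_{\text{terms}}w_e\alpha\alpha'\rho-\frac{VB}p\Big)-p^{-4}.$$

*Proof.* Before the replacement, $\mathrm EU(Z)=0$, and Lemma 1 bounds $\mathrm EQ(Z)$ from below by the main expression.

Since $Y^i_a\ge-1/(2p)$, a replacement at $i$ requires $\sum_a\alpha^i_a(g(X^i_a)-1)>p$. By Hoeffding's inequality, this has probability at most $\exp(-2p/V^2)\le\exp(-2p^{3/4})$. Moreover $|Z^i_a|\le V/(2p)$, so an equation $e$ contributes at most $w_e$ in absolute value to $Q+U$. The replacements therefore cost at most $2\exp(-2p^{3/4})\le p^{-4}$ in expectation. □

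### 3.1 Equations of the form $x_j-x_i=s$

**Theorem 4.** *For $\varepsilon\le1/\ln p$, one can achieve expected advantage $\Omega(D_p(\varepsilon))$ on difference instances with optimum at least $1/p+\varepsilon$.*

*Proof.* As in [1], replace each unary equation by $x_i-x_0=s$ for a new variable $x_0$, and translate the final assignment so that $x_0=0$.

Replace $u^i_a$ by $p^{-1/2}(u^i_{a+d})_{d\in\mathbf Z_p}$ and $u$ by $p^{-1/2}(u,\dots,u)$. This preserves feasibility and the objective value, and makes every $\mu^i_a$ equal to $1/p$.

If $K\le K_0$, use Lemma 2 with $\mu_*=1/p$. Otherwise use Lemma 3 with all amplitudes equal to one. Then $B=p$ and $\sum w_e\rho\ge K$, so the advantage is at least
$$\frac{\lambda K-V}{4p^2}-p^{-4}=\Omega\Big(\frac{\varepsilon\ln K}{p}\Big).\qquad□$$

### 3.2 General equations

In the next three lemmas, $K\ge K_0$ and $\varepsilon\le1/\ln p$. Put
$$\kappa=\varepsilon\lambda,\qquad H=V^4=\sqrt K,\qquad M=24/\kappa .$$
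Then $1/p\le\kappa\le1$, and we want advantage $\Omega(\kappa^2/p)$. In particular, value $2/p$ suffices. Divide the objective function into three classes:

- Class I consists of the unary equations and the terms with $\max(\mu,\mu')>1/H$.
- Class II consists of the other terms with $p\sqrt{\mu\mu'}\ge M$.
- Class III consists of the remaining terms.

**Lemma 5.** *If class I contributes at least $\varepsilon/3$, then independently setting $x_i=a$ with probability $\mu^i_a$ gives expected value at least $2/p$.*

*Proof.* A unary equation yields exactly its contribution. For a term in class I, (1) gives $\mu\mu'\ge\rho\sqrt{\mu\mu'}/H$. The value is thus at least $\varepsilon/(3H)=\sqrt K/(3p)\ge2/p$. □

**Algorithm 3.** Let $W^i_a=\mu^i_ag(X^i_a)$ if $\mu^i_a\le1/H$, and $W^i_a=0$ otherwise. If $\sum_aW^i_a\le2$, choose $x_i=a$ with probability $W^i_a/2$, independently for each $i$. Set every variable left without a value to zero.

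**Lemma 6.** *If class II contributes at least $\varepsilon/3$, then Algorithm 3 has expected value at least $2/p$.*

*Proof.* The sum $\sum_aW^i_a$ has mean at most one and variance at most $V/H=V^{-3}$. It therefore exceeds two with probability at most $V^{-3}$. For a term in class II, (2) and $g\le V$ give
$$\Pr[x_i=a,\ x_j=\pi(a)]\ge\frac{\mu\mu'}4\big(1+\lambda\rho-2V^2V^{-3}\big)\ge\frac{\lambda M}{4p}\,\rho\sqrt{\mu\mu'} .$$
The expected value is at least $\lambda M\varepsilon/(12p)=2/p$. □

**Lemma 7.** *Suppose that class III contributes at least $\varepsilon/3$. Let $\theta=p/(HM^2)$ and $\alpha^i_a=\min\big(1,\sqrt{\theta p\mu^i_a}\big)$. Then Algorithm 2 has expected advantage $\Omega(\kappa^2/p)$.*

*Proof.* We have $\sqrt{\theta H/p}=1/M$ and $\theta M=\lambda\sqrt K/24\ge1$. Consider a term in class III with $\mu\mu'>0$. Distinguishing whether two, one or none of its amplitudes equal one, we get
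$$\frac{\alpha\alpha'}{p\sqrt{\mu\mu'}}\ge\min\Big(\frac1{p\sqrt{\mu\mu'}},\ \sqrt{\frac{\theta H}p},\ \theta\Big)\ge\frac1M .$$
Hence $\sum w_e\alpha\alpha'\rho\ge p\varepsilon/(3M)$. Lemma 3 with $B=\theta p$ gives advantage at least
$$\frac1{4p}\Big(\frac\kappa{3M}-\frac V{HM^2}\Big)-p^{-4}\ge\frac{\kappa^2}{4p}\Big(\frac1{72}-\frac1{576}\Big)-p^{-4}.$$
This is $\Omega(\kappa^2/p)$, because $\kappa\ge1/p$ and $p\ge K_0$. □

**Theorem 8.** *For $\varepsilon\le1/\ln p$, one can achieve expected advantage $\Omega(G_p(\varepsilon))$ on all instances with optimum at least $1/p+\varepsilon$.*

*Proof.* If $K\le K_0$, use Lemma 2 and $\mu_*\le1$. Otherwise find a class that contributes at least $\varepsilon/3$, and use Lemma 5, 6 or 7. □

## 4 Large optimum and the algorithm of Charikar, Makarychev and Makarychev

For $\varepsilon>1/\ln p$ we use the rounding of [3]. The bound on list sizes in Lemma 9 follows the arguments of [3, 12]. Lemma 10 is the step that avoids the loss of $c^2$. In both lemmas $p$ is sufficiently large, so that $t^2\ge\ln p$.

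Introduce a variable $x_0$ with $u^0_0=u$ and $u^0_a=0$ for $a\ne0$. Write each unary equation as $x_i=x_0+s$. This preserves the objective value, and the following algorithm always sets $x_0=0$.

**Algorithm 4.** Choose independent standard Gaussian vectors $r_1,\dots,r_p$, and let
$$L_i=\{(a,k):1\le k\le\lceil p\mu^i_a\rceil,\ \langle v^i_a,r_k\rangle>t\}.$$
Independently for each $i$, choose $(a,k)$ uniformly from $L_i$ and set $x_i=a$. If $L_i$ is empty, set $x_i=0$.

**Lemma 9.** *Algorithm 4 has expected value $\Omega\big(\sum_{\text{terms}}w_e\min(\mu,\mu')\Psi(\rho)\big)$.*

*Proof.* Fix a term and $k\le\lceil p\min(\mu,\mu')\rceil$. Let $E$ be the event that $(a,k)\in L_i$ and $(\pi(a),k)\in L_j$. It has probability $\Psi(\rho)/p\ge p^{-2}$. It depends only on the projection $r'$ of $r_k$ onto the span of $v^i_a$ and $v^j_{\pi(a)}$. Also,
$$\Pr[\|r'\|>3t]\le e^{-9t^2/2}\le\tfrac12\Pr[E].$$

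Condition on any $r'$ with $\|r'\|\le3t$. Indices other than $k$ contribute at most $2$ to the expected size of $L_i$. Each $\langle v^i_b,r_k\rangle$ is now Gaussian with variance at most one and mean $m_b$, where $\sum_bm_b^2\le9t^2$. There are three cases.

- At most $36$ values $b$ have $m_b\ge t/2$.
- At most $9t^4$ values have $1/t\le m_b<t/2$. Each passes the threshold with probability at most $e^{-t^2/8}$.
- Each other value passes with probability at most $\Pr[X>t-1/t]=O(1/p)$.

Thus $L_i$, and likewise $L_j$, has conditional expected size $O(1)$. By Markov's inequality, with probability at least $\Pr[E]/4$ the event $E$ occurs and both lists have size $O(1)$.

The algorithm therefore chooses both $(a,k)$ and $(\pi(a),k)$ with probability $\Omega(\Psi(\rho)/p)$. For a fixed equation these events are disjoint, and we sum over $a$ and $k$. □

**Lemma 10.** *If $c\ge1/\ln p$, then $\sum_{\text{terms}}w_e\min(\mu,\mu')\Psi(\rho)=\Omega(\Psi(c))$.*

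*Proof.* Choose a term with probability $w_e(\mu+\mu')/2$. Put
$$q=\frac{2\min(\mu,\mu')}{\mu+\mu'},\qquad\tilde\rho=\frac{2\rho\sqrt{\mu\mu'}}{\mu+\mu'}=\rho\sqrt{q(2-q)} .$$
The sum in the lemma is $\mathrm E[q\Psi(\rho)]$, and $\mathrm E\tilde\rho\ge c$.

Let $\rho_0=1/(2\ln p)$. We claim that $q\Psi(\rho)=\Omega(\Psi(\tilde\rho))$ whenever $\tilde\rho\ge\rho_0$. For $q\ge1/2$ this follows from $\rho\ge\tilde\rho$. For $q<1/2$ we have $\rho-\tilde\rho\ge\rho_0((2q)^{-1/2}-1)$, so Lemma 19 in the appendix gives
$$\frac{q\Psi(\rho)}{\Psi(\tilde\rho)}\ge q\exp\Big(\frac{(2q)^{-1/2}-1}{10}\Big).$$
The right-hand side is bounded away from zero on $(0,1/2]$, which proves the claim.

The claim and Jensen's inequality give $\mathrm E[q\Psi(\rho)]=\Omega(\Psi(c)-\Psi(\rho_0))$. Finally, $\Psi(c)\ge e^{1/10}\Psi(\rho_0)$ by Lemma 19. □

We can now state the positive result in full.

**Theorem 11.** *There is a randomized algorithm with the following guarantee. Given a prime $p$, a number $0<\varepsilon<1-1/p$, and an instance of Max 2-Lin mod $p$ with optimum at least $1/p+\varepsilon$, it finds an assignment of expected value $1/p+\Omega(G_p(\varepsilon))$. On difference instances, the expected value is $1/p+\Omega(D_p(\varepsilon))$. The running time is polynomial in the instance size, $p$ and $\log(1/\varepsilon)$.*

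*Proof.* By Theorems 4 and 8, we may assume $\varepsilon>1/\ln p$. For bounded $p$, Lemma 2 suffices.

For large $p$, Lemmas 9 and 10 give value at least $c_1\Psi(c)$ for a constant $c_1>0$. If this is at least $2/p$, the advantage is at least $c_1\Psi(c)/2$. Otherwise $\Psi(c)=O(1/p)$, and Theorem 8 with $1/\ln p$ in place of $\varepsilon$ gives advantage $\Omega(1/p)$. □

**Remark 1.** Lemma 19 implies $\Psi(c)=\Omega(c\ln p/p)$ for large $p$, so we recover the ratio $O(p/\ln p)$. Our proof of the bound $G_p$ uses only that each $\pi$ is a permutation. It therefore applies to unique games over any alphabet.

## 5 Negative results

A unique game is a distribution on the edges $e=(u,v)$ of a bipartite graph, with a permutation $\sigma_e$ of $[R]$ on each edge. A labeling $\ell$ satisfies $e$ if $\sigma_e(\ell(v))=\ell(u)$. The UGC [9] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish optimum at least $1-\eta$ from optimum at most $\eta$. In this section $\varepsilon$ is rational.

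Give $A\subseteq\mathbf Z_p$ the uniform measure. A function $f:A^R\to\mathbf R$ has an orthogonal decomposition $f=\sum_{S\subseteq[R]}f^S$, where $f^S$ depends only on the coordinates in $S$ and has mean zero in each of them [14]. Write
$$\bar f=\mathrm Ef,\qquad N_\rho(f)=\sum_{S\ne\emptyset}\rho^{|S|}\|f^S\|_2^2,\qquad\mathrm{Inf}^{\le d}_l(f)=\sum_{S\ni l,\ |S|\le d}\|f^S\|_2^2 .$$
A *$\rho$-correlated copy* $y$ of a uniform $x$ keeps each coordinate with probability $\rho$ and resamples it otherwise. Then $\mathrm E[f(x)f(y)]=\bar f^2+N_\rho(f)$.

A *table* $F$ consists of functions $F_a:A^R\to[0,1]$, $a\in\mathbf Z_p$, with sum one. A *dictator* is a table $F_a(x)=\mathbf 1[x_l=a]$.

An inequality with an error $o(1)$ for *quasirandom* functions or tables has the following meaning. For every $\xi>0$ there are $d$ and $\tau>0$, independent of $R$, such that the error is at most $\xi$ whenever all influences $\mathrm{Inf}_l^{\le d}$ of the functions involved are at most $\tau$.

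**Definition 4.** A *test* chooses an affine permutation $\pi$ and a distribution $\nu$ on $A^2$ from a fixed finite distribution, with all probabilities rational. It then draws the pairs $(x_l,y_l)$ independently from $\nu$. Its acceptance probability is
$$\mathrm{acc}(F)=\mathrm E\sum_aF_a(x)F_{\pi(a)}(y).$$
It is an *$(\varepsilon,\varepsilon')$-test* if $\mathrm{acc}(F)>1/p+\varepsilon$ for dictators and $\mathrm{acc}(F)\le1/p+\varepsilon'+o(1)$ for quasirandom tables. It is a *translation test* if $\pi$ is always a translation.

The following reduction is the standard one from [10]. We add copies of the variables so that every equation has two distinct variables.

**Lemma 12.** *Assume the UGC. If there is an $(\varepsilon,\varepsilon')$-test and $0<2\varepsilon'<\varepsilon$, then it is NP-hard to distinguish optimum at least $1/p+\varepsilon$ from optimum at most $1/p+2\varepsilon'$, even without unary equations. A translation test gives this conclusion for difference instances.*

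*Proof.* Let $\xi=\varepsilon'/3$, take the corresponding $d,\tau$, and let $n=\lceil1/\xi\rceil$. Given a unique game, create a variable $[v,k,x]$ for each right vertex $v$, $k\in[n]$ and $x\in A^R$.

Choose a left vertex $u$ from its marginal distribution, and two independent edges $e=(u,v)$ and $e'=(u,v')$ at $u$. Choose distinct $k,k'$ uniformly, and $(\pi,x,y)$ from the test. The weight of the equation
$$[v',k',y\circ\sigma_{e'}]=\pi\big([v,k,x\circ\sigma_e]\big)$$
is the probability of generating it.

If $\ell$ satisfies a fraction $1-\eta$ of the game, set $[v,k,x]=x_{\ell(v)}$. The value is at least $1-2\eta$ times the acceptance probability of a dictator. This exceeds $1/p+\varepsilon$ for small $\eta$.

Conversely, suppose that an assignment has advantage above $2\varepsilon'$. Let $f_{v,k,a}(x)$ indicate that $[v,k,x]=a$, and put $F^u_a(x)=\mathrm E_{e,k}f_{v,k,a}(x\circ\sigma_e)$, averaging over edges at $u$. Making $k,k'$ independent changes probabilities by at most $1/n$, so
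$$\mathrm E_u\,\mathrm{acc}(F^u)>1/p+\varepsilon'+2\xi.$$
For at least a fraction $\xi$ of the vertices $u$, there are therefore $a,l$ with $\mathrm{Inf}^{\le d}_l(F^u_a)>\tau$. Label such a $u$ by $l$. By convexity, with probability at least $\tau/2$ over $(e,k)$, the coordinate $\sigma_e^{-1}(l)$ has influence at least $\tau/2$ on $f_{v,k,a}$.

For fixed $(v,k)$, the influences sum to at most $d$ over all coordinates and all $a$. At most $2d/\tau$ coordinates thus have influence at least $\tau/2$ for some $a$. Label $v$ by a random such coordinate, for a random $k$. In expectation this satisfies a fraction at least $\xi\tau^2/(4d)$ of the game, which exceeds $\eta$ for small $\eta$. □

Our tests include parts that penalize variance, an idea used for $p=2$ in [11]. If $y=x$ is uniform and $\pi$ is a random nonzero translation, then
$$\mathrm{acc}(F)=\frac{1-\sum_a\mathrm E[F_a^2]}{p-1}\le\frac1p-\frac{\sum_a\operatorname{Var}F_a}{p-1},\tag{4}$$
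with equality if every $\bar F_a=1/p$.

**Test 1.** The parameters are $\beta$ and $\rho$, and $A=\mathbf Z_p$. With probability $\beta$, let $y$ be a $\rho$-correlated copy of a uniform $x$ and let $\pi$ be the identity. Otherwise choose $(\pi,x,y)$ as in (4). Finally, for independent uniform $s,s'$, add $s$ to all coordinates of $x$, add $s'$ to all coordinates of $y$, and replace $\pi$ by $a\mapsto\pi(a-s)+s'$.

The last step is the usual folding. It has the effect of replacing $F_a(x)$ by $\mathrm E_sF_{a+s}(x+s\mathbf 1)$. This fixes dictators, preserves bounds on influences, and makes every mean $1/p$. After this replacement,
$$\mathrm{acc}(F)=\frac1p+\sum_a\Big(\beta N_\rho(F_a)-\frac{1-\beta}{p-1}\operatorname{Var}F_a\Big).\tag{5}$$

### 5.1 Small $\varepsilon$

**Lemma 13.** *There is a constant $k_0>0$ such that, for $K\le k_0$, there are an $(\varepsilon,O(D_p(\varepsilon)))$-translation test and an $(\varepsilon,O(G_p(\varepsilon)))$-test.*

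*Proof.* Let $\gamma=64K$ and $q(f)=N_{1/2}(f)-\frac{1-\gamma}2\operatorname{Var}f$. For small $k_0$ we have $\ln(1/\gamma)\ge4$, and Lemma 20(b) gives, for quasirandom $f$,
$$q(f)\le\frac{\gamma\bar f^2}{2\ln(1/\gamma)}+o(1).\tag{6}$$

Use Test 1 with $\rho=1/2$ and $\beta=(1+(p-1)(1-\gamma)/2)^{-1}\in[1/p,3/p]$. By (5), $\mathrm{acc}(F)-1/p=\beta\sum_aq(F_a)$. For dictators this is $\beta\gamma(1-1/p)/2>\varepsilon$. For quasirandom tables it is at most $3\gamma/(2p^2\ln(1/\gamma))+o(1)$. This proves the first claim.

For the second, take $A=\{0,1\}$, and write $f=F_0$ and $z=f-1/p$. Fix $x,y$. If $\pi$ is uniform among the affine permutations fixing $0$, the acceptance probability is
$$f(x)f(y)+\frac{(1-f(x))(1-f(y))}{p-1}=\frac1p+\frac p{p-1}z(x)z(y).$$
The average over all affine permutations is $1/p$. For $\pi$ uniform among those moving $0$, the probability is therefore $1/p-p\,z(x)z(y)/(p-1)^2$.

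Choose $x$ uniformly and mix three experiments:

- With relative weight $1$, $\pi$ fixes $0$ and $y$ is a $\frac12$-correlated copy of $x$.
- With relative weight $(p-1)(1-\gamma)/2$, $\pi$ moves $0$ and $y=x$.
- With relative weight $(p-1)(2+3\gamma)/4$, $\pi$ moves $0$ and $y$ is uniform and independent of $x$.

The relative weights sum to a number in $[p,2p]$. Hence, for some $\omega\in[1/(2p),2/p]$,
$$\mathrm{acc}(F)=\frac1p+\omega\Big(q(f)-\frac\gamma4\bar z^2\Big).$$
For a dictator, the bracket is at least $\gamma/8-\gamma/16$, so the advantage is at least $2\varepsilon$. For quasirandom $F$, use (6) and $\bar f^2\le2\bar z^2+2/p^2$. The bracket is then at most $\gamma/(p^2\ln(1/\gamma))+o(1)$, which proves the second claim. □

### 5.2 Larger $\varepsilon$

**Lemma 14.** *If $K\ge3000$, there is an $(\varepsilon,O(D_p(\varepsilon)))$-translation test.*

*Proof.* For $\varepsilon\le1/\ln p$, use Test 1 with $\beta=1/2$ and $\rho=4\varepsilon$. Dictators pass with probability at least $2\varepsilon>1/p+\varepsilon$. Apply Lemma 20(a) with $\sigma=4/\ln K$ and $\Lambda=K^2$, noting that $\rho\le\sigma\le1/2$. For folded quasirandom tables it gives
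$$N_\rho(F_a)\le O\Big(\frac{\varepsilon\ln K}{p^2}\Big)+\frac{\ln K}{pK}\operatorname{Var}F_a+o(1).$$
The negative term in (5) absorbs the variance term. What remains sums to $O(\varepsilon\ln K/p)+o(1)$.

For $\varepsilon>1/\ln p$, take $\beta=1$ and $\rho=c$, which is the test of [10]. Dictators pass with probability $c+(1-c)/p>c$. By Lemma 20(c), quasirandom tables pass with probability at most $\Psi(c)+o(1)$. □

It remains to obtain the square in the middle range of $G_p$. Let $2\le m\le p/2$ be an integer, and put
$$A=\{0,\dots,m-1\},\qquad\delta=m/p,\qquad\rho=1/\lceil448\ln m\rceil .$$
For an affine permutation $\pi$, let $P_\pi$ be the $A\times A$ matrix with entries $\mathbf 1[b=\pi(a)]$. With $J$ the all-ones matrix, define
$$\nu_\pi=\frac J{m^2}+\frac\rho m\Big(I-\frac Jm\Big)P_\pi\Big(I-\frac Jm\Big).$$
Every row and column of $\nu_\pi$ sums to $1/m$. Those of $P_\pi$ sum to at most one, so
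$$\nu_\pi(a,b)\ge\frac{1-2\rho}{m^2}+\frac\rho mP_\pi(a,b).\tag{7}$$
Thus $\nu_\pi$ is a probability distribution on $A^2$.

**Test 2.** Perform one of the following, each with probability $1/3$.

1. Choose a uniform affine permutation $\pi$, and draw the pairs $(x_l,y_l)$ from $\nu_\pi$.
2. Choose $x,y$ independently and uniformly. Let $\pi$ be translation by $s$ with probability $(m-|A\cap(A+s)|)/(m(p-m))$.
3. Choose $y=x$ uniformly, and let $\pi$ be a random nonzero translation.

We will see that a quasirandom table can gain much in part 1 only if it favors some translate of $A$ or has large variance. Parts 2 and 3 charge for these two possibilities. For a table $F$, put
$$\varphi_s=\sum_{a\in A+s}\bar F_a,\qquad\varphi=\max_s\varphi_s,\qquad\Delta=\frac1m\sum_s(\varphi_s-\delta)^2,\qquad\mathcal V=\sum_a\operatorname{Var}F_a .$$
The $\varphi_s$ have average $\delta$, so $\delta\le\varphi\le1$.

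**Lemma 15.** *Part 2 accepts with probability $1/p-\Delta/(p-m)$. Moreover, $\varphi^2\le8\delta^2+4\Delta$.*

*Proof.* The first statement follows from
$$\sum_{a,b}\bar F_a\bar F_b\,|A\cap(A+b-a)|=\sum_s\varphi_s^2=\frac{m^2}p+m\Delta .$$

For $0\le k<m$, the translates $A+s-k$ and $A+s-k+m$ cover $A+s$. Hence $\varphi_s\le\varphi_{s-k}+\varphi_{s-k+m}$. The $2m$ indices that occur as $k$ varies are distinct. Averaging over $k$ and using Cauchy–Schwarz gives $\varphi_s\le2\delta+\sqrt{2\Delta}$. □

**Lemma 16.** *For quasirandom $F$, part 1 accepts with probability at most*
$$\frac1p+\frac{\varphi^2+\mathcal V}{4(p-1)}+o(1).$$

*Proof.* Lemma 20(a), with $\Lambda=m$ and $\sigma=1/(4\ln m)$, gives
$$N_\rho(F_a)\le\frac1{28}\Big(\bar F_a^2+\frac{\operatorname{Var}F_a}m\Big)+o(1).\tag{8}$$

View $F_a^S$ as a function on $A^S$, and extend it by zero to $\mathbf Z_p^S$. Then
$$\sum_{S\ne\emptyset}(\rho/m)^{|S|}\sum_zF_a^S(z)^2=N_\rho(F_a).\tag{9}$$

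The distribution $\nu_\pi$ has uniform marginals. If $f,f'$ have mean zero on $A$ and vanish outside it, then $\mathrm E_{\nu_\pi}[f(x)f'(y)]=(\rho/m)\sum_bf(b)f'(\pi(b))$. Taking tensor products, the acceptance probability is
$$\sum_S\Big(\frac\rho m\Big)^{|S|}\mathrm E_\pi\sum_{a,z}F^S_a(z)F^S_{\pi(a)}(\pi(z))
=\sum_S\Big(\frac\rho m\Big)^{|S|}\sum_O\frac1{|O|}\Big(\sum_{(a,z)\in O}F^S_a(z)\Big)^2.$$
Here $O$ ranges over the orbits of the affine group acting coordinatewise on $\mathbf Z_p\times\mathbf Z_p^S$. The set $S=\emptyset$ contributes $1/p$. For $S\ne\emptyset$ there are two kinds of orbits.

*Orbits with $z$ constant.* These are $\{(a,a\mathbf 1)\}$, of size $p$, and $\{(a,b\mathbf 1):a\ne b\}$, of size $p(p-1)$. Since $\sum_aF^S_a=0$, the sums over these two orbits are negatives of each other. Their total contribution is
$$\frac1{p-1}\sum_{S\ne\emptyset}\Big(\frac\rho m\Big)^{|S|}\Big(\sum_{a\in A}F^S_a(a\mathbf 1)\Big)^2\le\frac1{p-1}\Big(\sum_{a\in A}\sqrt{N_\rho(F_a)}\Big)^2,$$
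by Minkowski's inequality and (9). By (8) and Cauchy–Schwarz, this is at most
$$\frac{(\varphi+\sqrt{\mathcal V})^2}{28(p-1)}+o(1)\le\frac{2(\varphi^2+\mathcal V)}{28(p-1)}+o(1).\tag{10}$$

*Orbits with $z$ nonconstant.* For such an orbit $O$, choose coordinates $k,l$ with $z_k\ne z_l$. A point of $O$ is determined by $(z_k,z_l)$, and $|O|=p(p-1)$. There is also a $\zeta\in\mathbf Z_p$ such that $a=z_k+\zeta(z_l-z_k)$ throughout $O$.

Put $\omega_a=\bar F_a+1/p$. For $z\in A^S$, the difference $z_l-z_k$ takes fewer than $2m$ values. When it is fixed, $a$ ranges without repetition over a subset of one translate of $A$. Consequently,
$$\sum_{(a,z)\in O,\ z\in A^S}\omega_a\le2m(\varphi+\delta)\le4m\varphi .$$
By Cauchy–Schwarz,
$$\Big(\sum_{(a,z)\in O}F_a^S(z)\Big)^2\le4m\varphi\sum_{(a,z)\in O}\frac{F_a^S(z)^2}{\omega_a}.$$
Sum over $O$ and $S$, and use (9) and (8). These orbits contribute at most
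$$\frac{4\delta\varphi}{p-1}\sum_a\frac{N_\rho(F_a)}{\omega_a}\le\frac{4\delta\varphi\,(1+\mathcal V/\delta)}{28(p-1)}+o(1)\le\frac{4(\varphi^2+\mathcal V)}{28(p-1)}+o(1).\tag{11}$$
Adding (10) and (11) proves the lemma. □

**Lemma 17.** *There is a constant $c_0\in(0,1)$ such that, for $1/p\le\varepsilon\le c_0/\ln p$, there is an $(\varepsilon,O(G_p(\varepsilon)))$-test.*

*Proof.* Use Test 2 with $m=\lceil C_1K\ln(2K)\rceil$. Choose the constant $C_1$ so large that $m/\ln m>2700K$ for all $K\ge1$. Then choose $c_0$ so small that $m\le p/2$.

On average, $P_\pi$ has $m^2/p$ nonzero entries. By (7), dictators pass with probability at least
$$\frac{\rho\delta}3\ge\frac m{1350\,p\ln m}>2\varepsilon\ge\frac1p+\varepsilon .$$

For quasirandom $F$, Lemmas 15 and 16 and inequality (4) give
$$3\,\mathrm{acc}(F)\le\frac3p+\frac{2\delta^2+\Delta+\mathcal V}{p-1}-\frac\Delta{p-m}-\frac{\mathcal V}{p-1}+o(1).$$
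Thus $\mathrm{acc}(F)\le1/p+\delta^2/p+o(1)$, and $\delta=O(\varepsilon\ln(2K))$. □

Together, the tests cover all parameters.

**Theorem 18.** *Assume the UGC. There is a universal constant $C$ such that the following holds for every prime $p$ and rational $0<\varepsilon<1-1/p$. If $CG_p(\varepsilon)<\varepsilon$, it is NP-hard to distinguish instances of Max 2-Lin mod $p$ with optimum at least $1/p+\varepsilon$ from those with optimum at most $1/p+CG_p(\varepsilon)$. The same statement holds for difference instances with $D_p$ in place of $G_p$. In both cases, every equation may be required to have exactly two variables.*

When the condition $CG_p(\varepsilon)<\varepsilon$ fails, Theorem 11 already achieves a constant fraction of the promised advantage $\varepsilon$. The same applies to $D_p$.

*Proof.* By Lemma 12, it suffices to supply the tests. Lemma 13 covers $K\le k_0$, so let $K>k_0$. For bounded $p$, both $G_p(\varepsilon)$ and $D_p(\varepsilon)$ are then bounded away from zero, and there is nothing to prove if $C$ is large. We may thus assume that $p$ is large.

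For $k_0<K\le3000$, we have $G_p(\varepsilon)=\Theta(p^{-3})$ and $D_p(\varepsilon)=\Theta(p^{-2})$. Use the tests of Lemmas 14 and 17 for the parameter $3000/p\ge\varepsilon$.

For $K>3000$, Lemma 14 handles difference instances, and Lemma 17 handles general instances with $\varepsilon\le c_0/\ln p$. For larger $\varepsilon$ we have $D_p(\varepsilon)=O(G_p(\varepsilon))$, so Lemma 14 handles general instances too. □

## 6 Conclusions

Assuming the UGC, the best advantage achievable in polynomial time on systems with optimum $1/p+\varepsilon$ has order $G_p(\varepsilon)$ for general two-variable equations and $D_p(\varepsilon)$ for differences. The algorithms themselves are unconditional. The two functions agree for $\varepsilon>1/\ln p$. Below that point they separate, and their quotient reaches $p$ at $\varepsilon=1/p$.

The constants in our proofs are far from optimal, and the leading constant in the middle range for general equations remains open. The analysis of Test 2 uses that the affine group acts sharply 2-transitively. It would be interesting to know how the curve for a composite modulus depends on its factorization.

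## References

[1] G. Andersson, L. Engebretsen, and J. Håstad. A new way of using semidefinite programming with applications to linear equations mod p. *Journal of Algorithms*, 39:162–204, 2001.

[2] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 70:1–13, 1985.

[3] M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for unique games. In *Proc. 38th STOC*, pages 205–214, 2006.

[4] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *Proc. 45th FOCS*, pages 54–60, 2004.

[5] M. X. Goemans and D. P. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *Journal of Computer and System Sciences*, 68:442–470, 2004.

[6] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48:798–859, 2001.

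[7] J. Håstad. Every 2-CSP allows nontrivial approximation. *Computational Complexity*, 17:549–566, 2008.

[8] S. Heilman. Sharp hardness for MAX-3-CUT and Quantum MAX-CUT. arXiv:2608.00333, 2026.

[9] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. 34th STOC*, pages 767–775, 2002.

[10] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357, 2007.

[11] S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. *Theory of Computing*, 5:83–117, 2009.

[12] G. Kindler, A. Kolla, and L. Trevisan. Approximation of non-boolean 2CSP. In *Proc. 27th SODA*, 2016. arXiv:1504.00681.

[13] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171:295–341, 2010.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

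[15] R. O'Donnell and Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. In *Proc. 40th STOC*, 2008.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[17] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proc. 40th STOC*, pages 245–254, 2008.

## A Two lemmas from Gaussian analysis

**Lemma 19.** *The function $\Psi$ is increasing and convex on $[0,1]$, and $\Psi(0)=1/p$. For $p\ge3$ and $0\le\rho<1$, we have $\Psi'(\rho)\ge t^2\Psi(\rho)/5$.*

*Proof.* By the Hermite expansion, $\Psi$ is a power series with nonnegative coefficients and constant term $1/p$. Its derivative is $p$ times the bivariate Gaussian density at $(t,t)$:
$$\Psi'(\rho)=\frac{p\,e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}} .$$
For $0\le s\le\rho$, this gives $\Psi'(s)\le\Psi'(\rho)e^{-t^2(\rho-s)/4}$. Integrating, we get $\Psi(\rho)-\Psi(0)\le4\Psi'(\rho)/t^2$.

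The tail bound $\Pr[X>t]\le e^{-t^2/2}/(t\sqrt{2\pi})$ gives $\Psi(0)\le\Psi'(0)/t^2\le\Psi'(\rho)/t^2$. Add the two estimates. □

The last lemma uses three known results. For a function $g$ of independent standard Gaussians, let $W_k(g)$ be the squared norm of its Hermite part of degree $k$, and put $N_\rho(g)=\sum_{k\ge1}\rho^kW_k(g)$.

- *Gaussian hypercontractivity* [14]. For $0\le\sigma\le1$, $\bar g^2+N_\sigma(g)\le\|g\|_{1+\sigma}^2$.
- *Borell's theorem* [2]. For $0\le\rho\le1$, the indicator of a half-space maximizes $N_\rho$ among $[0,1]$-valued functions with a given mean.
- *The invariance principle* [13, Sec. 3]. Fix $A$ and $0<\theta<1$. For $f:A^R\to[0,1]$, write $\sum_S\theta^{|S|}f^S$ as a multilinear polynomial in orthonormal mean-zero functions of the individual coordinates. Replace these functions by independent standard Gaussians. If $f$ is quasirandom, the result is within $L^2$ distance $o(1)$ of a $[0,1]$-valued function.

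**Lemma 20.** *For fixed $A$ and fixed values of the parameters below, quasirandom functions $f:A^R\to[0,1]$ satisfy the following.*

*(a) If $0<\rho\le\sigma\le1/2$ and $\Lambda\ge1$, then*
$$N_\rho(f)\le\frac\rho\sigma\Big((\Lambda^{4\sigma}+1)\bar f^2+\frac{\operatorname{Var}f}\Lambda\Big)+o(1).$$

*(b) If $\gamma>0$ is below a sufficiently small universal constant, then*
$$N_{1/2}(f)-\frac{1-\gamma}2\operatorname{Var}f\le\frac{\gamma\bar f^2}{2\ln(1/\gamma)}+o(1).$$

*(c) If $\bar f=1/p$ and $0\le\rho<1$, then $\bar f^2+N_\rho(f)\le\Psi(\rho)/p+o(1)$.*

*Proof.* The Gaussian polynomial in the invariance principle has mean $\bar f$ and weight $\theta^{2k}\sum_{|S|=k}\|f^S\|_2^2$ at degree $k$. For fixed $\rho<1$, the quantity $\sup_k\rho^k(1-\theta^{2k})$ tends to zero as $\theta\to1$. Choosing first $\theta$ and then $d,\tau$, we obtain a $[0,1]$-valued function $g$ of Gaussians with
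$$\bar g=\bar f+o(1),\qquad N_\rho(g)=N_\rho(f)+o(1),\qquad\operatorname{Var}g\le\operatorname{Var}f+o(1).$$
It is therefore enough to prove the inequalities for $g$. Part (c) follows from Borell's theorem and continuity in the mean.

For (a), put $b=2\sigma/(1+\sigma)$. Hypercontractivity, Hölder's inequality and the weighted arithmetic–geometric mean inequality give
$$\frac\sigma\rho N_\rho(g)\le N_\sigma(g)\le\|g\|_{1+\sigma}^2\le(\bar g^2)^{1-b}(\mathrm E[g^2])^b\le\Lambda^{b/(1-b)}\bar g^2+\frac{\mathrm E[g^2]}\Lambda .$$
Now use $b/(1-b)\le4\sigma$ and $\mathrm E[g^2]=\bar g^2+\operatorname{Var}g$.

Part (b) is a one-sided version of the estimate in [11]. Write the part of $g$ of degree at most one as $\bar g+sX$, with $s\ge0$ and $X$ standard Gaussian. For $\gamma\le1/4$,
$$N_{1/2}(g)-\frac{1-\gamma}2\operatorname{Var}g\le\frac{\gamma s^2}2-\frac18\,\mathrm E(g-\bar g-sX)^2 .\tag{12}$$
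We may assume that the right-hand side is positive, so $s>0$. Since $g\ge0$, the last expectation is at least $s^2\Pr[X>\bar g/s+1]$. Hence $\Pr[X>\bar g/s+1]<4\gamma$.

The Gaussian quantile with upper tail $4\gamma$ is asymptotic to $\sqrt{2\ln(1/\gamma)}$. For small $\gamma$ we therefore have $s^2\le\bar g^2/\ln(1/\gamma)$. Substituting this into (12) proves (b). □
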